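# Private, Parameter-Free and Group Conditional Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-conditional online conformal prediction runs on sensitive data: every update uses a person's group memberships and whether that person was covered. Current parameter-free and gradient methods reveal both to anyone who compares two consecutive prediction rules. We determine the cost of making the entire sequence of rules $(\varepsilon,\delta)$-differentially private. Our main result is a parameter-free algorithm whose cumulative coverage error after $T$ rounds is $\tilde O(\sqrt{\alpha T/\varepsilon}+1/\varepsilon)$ in each of $k$ arbitrarily overlapping groups, with only polylogarithmic dependence on $k$. Memberships may be any sequence fixed in advance, and scores may be chosen adaptively. The algorithm also has low pinball regret against linear radii, and among low-regret algorithms its rate is optimal already for three groups. If memberships can react to the published rule, the optimal error at a fixed level $\alpha$ rises to $\tilde\Theta(\min\{T,k^{1/4}\sqrt{T/\varepsilon}\})$.

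## 1 Introduction

Prediction intervals often accompany forecasts about people, such as the length of a hospital stay. Online conformal prediction (OCP) [16] adjusts these intervals as outcomes arrive, so that a fraction $1-\alpha$ is covered however the data drift. Group-conditional OCP (G-OCP) [6, 23] asks for this within each of $k$ overlapping groups.

The POGO algorithm of Bharti, Pal, Teneggi and Sulam [7] solves G-OCP without a learning rate, and its cumulative coverage error is of order $\sqrt{\alpha T\ln(kT)}$. The logarithm matters, because protecting the intersections of a few dozen attributes can require far more groups than there are people in the stream.

Bharti et al. name the leakage of group membership as a reason not to report one radius per group. A single radius does not stop this leakage. POGO's $j$th coefficient moves exactly when the current person belongs to group $j$, and the direction of the move shows whether that person was covered. The same is true of GCACI [23].

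Differential privacy is the standard remedy, but it appears to destroy the logarithmic dependence on $k$. These algorithms track $k$ counts, and estimating $k$ counts privately requires error of order $\sqrt k/\varepsilon$, up to logarithms [10]. With many groups, that is as large as the counts themselves.

**Contributions.** We show that all $k$ coverage errors can be kept small without estimating them, and we find the optimal rates up to logarithmic factors.

1. We give a private, parameter-free algorithm with error $\tilde O(\sqrt{\alpha n/\varepsilon}+1/\varepsilon)$ in every group and every window of $n$ rounds (Theorem 4.1). At constant $\varepsilon$, this recovers POGO's rate on frequent groups. Memberships must not depend on the algorithm's output.

2. We prove that $\sqrt{\alpha T/\varepsilon}$ is optimal for algorithms with low regret, even with three groups (Theorem 5.1).

3. When memberships may depend on the output, we prove that an additional factor $k^{1/4}$ is sufficient and, for fixed $\alpha$, necessary (Theorems 3.1 and 5.2). POGO shows that no such factor arises without privacy.

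### 1.1 Related Work

**Group-conditional and private conformal prediction.** Adversarial group coverage was developed in [2, 6, 23]. POGO builds on the portfolio method of Liu, Dobriban and Orabona [21], and we reuse its argument that the scores bound the total wealth. Private conformal methods exist for exchangeable batches [1, 12, 26] and for marginal online coverage [27]. We know of no earlier private guarantee for overlapping groups on arbitrary streams.

**Private online learning.** General regret bounds for private online convex optimization grow polynomially with the dimension [4, 20]. For $k$ experts and oblivious losses, logarithmic dependence on $k$ is known [3, 4], but regret alone does not imply coverage [23]. For i.i.d. batches, Bassily, Guzmán and Menart [5] obtain excess risk $\tilde O(1/\sqrt{\varepsilon T})$ for nonsmooth generalized linear losses on the $\ell_1$ ball. Corollary 4.2 attains this rate online, with an improper predictor.

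Oblivious and adaptive streams were separated for experts at very small $\varepsilon$ in [3], and for continual release in [8], which asks for a more natural example. G-OCP gives a separation at constant $\varepsilon$.

**Techniques.** We use the binary tree mechanism [11, 13] and the exponential mechanism [22]. That Gaussian noise has a dimension-free effect on a fixed linear prediction was exploited in [19]. Sampling constraints and reweighting the violated ones is the idea of *boosting for queries* [14]. Our main new step is to nest this idea across time scales, so that coverage on short blocks makes reweighting on long blocks accurate and private. The lower bounds combine Spencer's orthogonal adversary [25] with a hybrid argument and with fingerprinting [10, 15].

## 2 Problem Setting

In round $t\in[T]$, the algorithm publishes a *rule* $r_t:[0,1]^k\to\mathbb R$. It then receives a *record* $(\mathbf c_t,S_t)$. Here $\mathbf c_t\in[0,1]^k$ lists soft group memberships, and $S_t=|Y_t-\hat Y_t|$ is the non-conformity score. The person's radius is $\tau_t=r_t(\mathbf c_t)$, and the interval $[\hat Y_t-\tau_t,\hat Y_t+\tau_t]$ is empty if $\tau_t<0$.

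**Coverage.** Fix $\alpha\in(0,1/2]$. For a set $I$ of rounds, let

$$Z_t=\mathbf 1\{S_t\le\tau_t\}-(1-\alpha),\qquad G_j(I)=\sum_{t\in I}Z_tc_{t,j}.$$

Write $G_j=G_j([T])$ and $T_j=\sum_tc_{t,j}$. When $T_j>0$, the miscoverage of group $j$ is $\mathsf{MisCov}_T(j)=|G_j|/T_j$.

**Efficiency.** The pinball loss $l_t(\tau)=\max\{(1-\alpha)(S_t-\tau),\alpha(\tau-S_t)\}$ has subgradient $Z_t$ at $\tau_t$. The regret against the linear radius with coefficients $\mathbf u$ is $\mathsf{Reg}_T(\mathbf u)=\sum_t[l_t(\tau_t)-l_t(\langle\mathbf u,\mathbf c_t\rangle)]$. Both of our algorithms will satisfy

$$\mathsf{Reg}_T(\mathbf u)\le 1+\sum_j|u_j|\,|G_j|\qquad\text{for all }\mathbf u\in\mathbb R^k.\tag{1}$$

**Streams.** A *stream* is a sequence of maps, the $t$th of which turns $r_1,\dots,r_t$ into the $t$th record. Random streams are mixtures of these. Memberships are *oblivious* if $\mathbf c_1,\dots,\mathbf c_T$ do not depend on the rules. They may still drift arbitrarily, and the scores may still depend on the rules.

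**Privacy.** Two streams are neighbors if they differ in one map. An algorithm is $(\varepsilon,\delta)$-*private* if the laws $P,P'$ of $(r_1,\dots,r_T)$ under any two neighbors satisfy $P(\mathcal A)\le e^\varepsilon P'(\mathcal A)+\delta$ for every event $\mathcal A$. This is adaptive continual release [18] with the challenge round fixed in advance. We require it on all streams, oblivious or not.

The definition protects a record from anyone who sees all the rules and everyone else's radii. It does not hide a person's groups from someone who sees that person's own radius. It protects the raw data when the predictor and the grouping functions are public.

Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and

$$\Lambda=\Big\lceil\log_2\frac{8kT}{\delta}\Big\rceil\ge4,\qquad \bar\varepsilon=\frac{\varepsilon}{2\sqrt\Lambda},\qquad U=2\Lambda+\ln\Big(1+\sum_{t=1}^TS_t\Big).$$

Under the growth condition $S_t\le Dt^q$ of [7], $U$ is logarithmic in $k$, $T$, $D$ and $1/\delta$. The notation $\tilde O$ hides powers of $U$.

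Our algorithms need neither a learning rate nor a bound on the scores. They do use $T$. Restarting at powers of two removes this requirement, since each record then enters one run and the errors of the runs add.

## 3 Group Coverage via Noisy Portfolios

POGO gives each group a wealth process and uses the sum of their bets as the radius. The total gain in round $t$ is $-Z_t\tau_t\le S_t$, so wealth grows slowly. A group with a large coverage error would become exponentially rich, so no such group exists. We first make this argument tolerate noise.

**Counters.** A *counter* with noise level $\sigma$ [11, 13] receives at most $T$ vectors. Whenever a dyadic interval of inputs is complete, it releases their sum plus fresh $\mathcal N(0,\sigma^2\mathrm{Id})$ noise. Each input lies in at most $\Lambda$ such intervals, and each prefix is a union of at most $\Lambda$ of them. The counter thus estimates every prefix sum. The error is a centered Gaussian vector with covariance at most $\Lambda\sigma^2\mathrm{Id}$, and it does not depend on the inputs.

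### 3.1 Paying for Noise with a Transaction Fee

Algorithm 1 bets on $M$ *tests* $h_{t,m}:[0,1]^k\to[-1,1]$, which may be computed from anything released before round $t$. Each test has one account for every betting fraction $\beta$ in a grid. An account sizes its bet using a noisy estimate of its wealth, and pays a fee that covers the resulting error.

---

**Algorithm 1** Noisy Portfolios

**Input:** A number $s\ge1$ and $M\le4^\Lambda/(2\Lambda)$ tests with $\sum_mh_{t,m}(\mathbf c)^2\le s$ for every admissible $\mathbf c$.

**Initialize:** $\sigma=10\Lambda\sqrt s/\bar\varepsilon$, $\ \nu=3\Lambda\sigma$, and $\mathcal B=\{\pm2^{-i}/(4\nu):0\le i<\Lambda\}$. Start a counter with noise level $\sigma$ and coordinates $(m,\beta)\in[M]\times\mathcal B$.

**For** $t=1,\dots,T$:

1. Let $\tilde{\mathbf y}$ be the counter's estimate of the sum of its inputs so far. Set $\tilde W_{t-1,m,\beta}=4^{-\Lambda}\exp(|\beta|\,\tilde y_{m,\beta})$.
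2. Publish $r_t=\sum_{m,\beta}\beta\,\tilde W_{t-1,m,\beta}\,h_{t,m}$.
3. Receive the record and set $g_{t,m}=Z_th_{t,m}(\mathbf c_t)$.
4. Give the counter the vector $\mathbf x_t$ with $x_{t,m,\beta}=|\beta|^{-1}\ln\big(1-\beta g_{t,m}-2\nu\beta^2|g_{t,m}|\big)$.

---

Taking the groups themselves as tests gives a private version of POGO.

**Theorem 3.1** (Coverage on adaptive streams). *Suppose every admissible membership vector has $\|\mathbf c\|_2^2\le s$, where $1\le s\le k$. Algorithm 1 with tests $h_{t,j}(\mathbf c)=c_j$ is $(\varepsilon,\delta)$-private. On every stream, with probability at least $1-\delta/T^2$, it satisfies (1) and, for all $j$ with $T_j>0$,*

$$\mathsf{MisCov}_T(j)\le\frac{100V+18\sqrt{\alpha T_jV}}{T_j},\qquad V=\frac{60\Lambda^{5/2}U\sqrt s}{\varepsilon}.$$

This suffices when each person belongs to few groups. In general one must take $s=k$, and the bound is vacuous once $k\ge(\varepsilon T)^2$.

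## 4 Many Overlapping Groups via Random Panels

We remove the dependence on $s$ by giving Algorithm 1 only polylogarithmically many tests at a time. Three observations guide the construction. We ignore logarithms while describing them.

First, *one test balances a whole panel of groups*. Given groups $j_1,\dots,j_N$, put $\boldsymbol\phi(\mathbf c)=N^{-1/2}(c_{j_1},\dots,c_{j_N})$ and $\mathbf w_t=\sum_{i\le t}Z_i\boldsymbol\phi(\mathbf c_i)$. The growth of $\|\mathbf w_t\|_2^2$, the panel's mean squared error, is governed by the test $\langle\mathbf w_{t-1},\boldsymbol\phi(\cdot)\rangle$. For an oblivious $\mathbf c_t$, counter noise changes this test by about $1/\varepsilon$, whatever $N$ is.

Second, *a random panel represents the distribution it was drawn from*. On a block of $n$ rounds, the average error under that distribution exceeds the panel's average by at most about $\alpha n/\sqrt N$. So $N\approx\varepsilon\alpha n$ draws give accuracy $E\approx\sqrt{\alpha n/\varepsilon}$.

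Third, *reweighting turns an average guarantee into a uniform one*. We draw later panels with weights $\exp(\text{past error}/E)$. The privacy cost is about $\sqrt N/E\approx\varepsilon$. Such large updates work only if no group's error on a block is much larger than $E$. The same construction at the next smaller time scale supplies that bound.

### 4.1 Panel Portfolios

Set $b=2\Lambda$ and, for $\ell\ge0$,

$$n_\ell=b^{2\ell}\lceil1/(\alpha\bar\varepsilon)\rceil,\qquad N_\ell=b^{2\ell},\qquad E_\ell=b^\ell/\bar\varepsilon .$$

Let $L$ be the least positive integer with $n_L\ge T$. The *blocks of level* $\ell$ divide $[T]$ into consecutive intervals of length $n_\ell$, the last possibly shorter. Blocks of level $\ell$ inside the same block of level $\ell+1$ are *siblings*. Since $U$ is unknown, we run all scale guesses $K\in\mathcal K=\{2^i\Lambda:0\le i<\Lambda\}$ in parallel.

---

**Algorithm 2** Panel Portfolios

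**Input:** $\alpha,\varepsilon,\delta,T$. Take $\sigma$ from Algorithm 1 with $s=\Lambda^2$.

**At the start of each block** $I$ of level $\ell<L$, for each $K\in\mathcal K$:

1. Draw and release $N_\ell$ independent groups from
$$\pi_{I,K}(j)\ \propto\ \exp\Big(\frac1{4KE_{\ell+1}}\sum_{I'\text{ earlier sibling of }I}|G_j(I')|\Big).$$
Let $\boldsymbol\phi_{I,K}$ be the map $\boldsymbol\phi$ of this panel.
2. Start a new counter with noise level $\sigma$. After each round $t\in I$, give it $Z_t\boldsymbol\phi_{I,K}(\mathbf c_t)$. Let $\tilde{\mathbf w}_{t-1,I,K}$ be its estimate before round $t$.

**Throughout,** run Algorithm 1 with $s=\Lambda^2$ and the following tests for these $I$ and $K$. Each is zero for $t\notin I$. For $t\in I$,

$$h_{t,I}(\mathbf c)=1,\qquad h_{t,I,K}(\mathbf c)=\operatorname{clip}_{[-1,1]}\frac{\langle\tilde{\mathbf w}_{t-1,I,K},\boldsymbol\phi_{I,K}(\mathbf c)\rangle}{KE_\ell}.$$

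---

The algorithm runs in time polynomial in $k$ and $T$.

**Theorem 4.1** (Coverage guarantee for Panel Portfolios). *Algorithm 2 is $(\varepsilon,\delta)$-private. On every stream with oblivious memberships, with probability at least $1-\delta/T^2$, it satisfies (1), and every group $j$ and interval $I\subseteq[T]$ satisfy*

$$|G_j(I)|\le C\Lambda^6U\left(\frac1\varepsilon+\sqrt{\frac{\alpha|I|}{\varepsilon}}\right),$$

*where $C$ is an absolute constant.*

**Table 1:** Leading term of $\mathsf{MisCov}_T(j)$ for $T_j\asymp T$ and large $T$, without logarithms.

| Method | Private | Memberships | Upper bound | Lower bound (Section 5) |
|---|---|---|---|---|
| GCACI [23] | ✗ | adaptive | $\sqrt{k/T}$ | |
| POGO [7] | ✗ | adaptive | $\sqrt{\alpha/T}$ | |
| Algorithm 1 | ✓ | adaptive | $k^{1/4}\sqrt{\alpha/(\varepsilon T)}$ | $k^{1/4}\sqrt{\alpha^3/(\varepsilon T)}$ |
| Algorithm 2 | ✓ | oblivious | $\sqrt{\alpha/(\varepsilon T)}$ | $\sqrt{\alpha/(\varepsilon T)}$, given low regret |

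Theorem 4.1 addresses each of the three criteria that [7] evaluates empirically. It gives group coverage, it controls the pinball loss of the radii through (1), and it guarantees recovery after a shift because it holds on every window. The proof also applies beyond quantiles.

**Corollary 4.2** (General losses). *Let each record consist of $\mathbf c_t$ and a convex, $1$-Lipschitz loss $l_t:\mathbb R\to[0,\infty)$. Run Algorithm 2 with $\alpha=1/2$ and with $Z_t$ the right derivative of $l_t$ at $\tau_t$. Then Theorem 4.1 holds with $l_t(0)$ in place of $S_t$.*

The regret against the $\ell_1$ unit ball is therefore $\tilde O(\sqrt{T/\varepsilon}+1/\varepsilon)$. For the logistic loss, $Z_t$ is the predicted probability minus the label, so the corollary gives private online multiaccuracy [17] at the same rate.

### 4.2 Alternative Naive Approaches

One could ignore the data and output the empty set with probability $\alpha$ and a huge interval otherwise. This is private and has good coverage on oblivious streams, but its regret is linear. A lower bound for such streams must therefore include an efficiency condition.

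One could also treat the groups as experts and use the private algorithms of [3, 4] for oblivious losses. However, the gain $Z_tc_{t,j}$ depends on the algorithm's own radius. It is not oblivious even when all the data are fixed in advance, so those guarantees do not apply.

## 5 Lower Bounds

In this section $k\ge3$, $1/T\le\varepsilon\le1$ and $\delta\le\alpha/(50T)$, and $c>0$ is an absolute constant. In both constructions, group 1 contains everyone and all memberships lie in $[1/4,1]$, so every group is frequent. Let $\mathbf u_0=(1/2,0,\dots,0)$, which is the constant radius $1/2$.

**Theorem 5.1** (Oblivious memberships). *For every $(\varepsilon,\delta)$-private algorithm, there is a stream with fixed memberships and independent scores in $[0,1]$ on which*

$$\mathbb E\min\{\mathsf{Reg}_T(\mathbf u_0),T\}\ge\frac{\alpha T}{24}\qquad\text{or}\qquad\max_j|\mathbb E\,G_j|\ge c\min\Big\{\alpha T,\sqrt{\alpha T/\varepsilon}\Big\}.$$

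The reason is that a private algorithm needs about $1/(\alpha\varepsilon)$ rounds to react to a change in the tail of the scores. By (1), Algorithm 2 avoids the first alternative once $\alpha\varepsilon T$ exceeds a polylogarithmic threshold. Its rate is thus optimal in $T$, $\alpha$ and $\varepsilon$, up to logarithms.

**Theorem 5.2** (Adaptive memberships). *For every $(\varepsilon,\delta)$-private algorithm, there is a random stream with all scores equal to $1$ on which*

$$\Big(\mathbb E\max_jG_j^2\Big)^{1/2}\ge c\min\Big\{\alpha T,\ \alpha^{3/2}k^{1/4}\sqrt{T/\varepsilon}\Big\}.$$

This bound needs no efficiency condition and allows arbitrary nonlinear rules. For fixed $\alpha$ it matches Theorem 3.1 with $s=k$. For example, with $k=T^2$ and constant $\alpha$ and $\varepsilon$, the error is $\tilde O(\sqrt T)$ for oblivious memberships and $\Omega(T)$ for adaptive ones.

**Binary groups.** Replace each soft membership by its first $\lceil\log_2T\rceil$ binary digits. The error of a soft group then exceeds the largest error of its digits by at most $1$. Both theorems therefore hold, up to this additive term, for $k\lceil\log_2T\rceil$ binary groups.

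## 6 Conclusion

With oblivious memberships, privacy multiplies the optimal group coverage error by $1/\sqrt\varepsilon$, and the number of groups enters only through logarithms. With adaptive memberships and fixed $\alpha$, it costs a further factor $k^{1/4}$.

Several questions remain open. Theorem 4.1 scales with the length of the window, while Theorem 3.1 scales with the size of the group. We do not know whether $\tilde O(\sqrt{\alpha T_j/\varepsilon}+1/\varepsilon)$ is attainable for rare groups with unbounded overlap. The two adaptive bounds differ by a factor $\alpha$. Finally, our constants and logarithmic factors are large, and a practical method would need smaller ones.

## A Proofs

### A.1 Proof of Theorem 3.1

We first analyze Algorithm 1 for arbitrary tests. The true wealth of account $(m,\beta)$ is defined by

$$W_0=4^{-\Lambda},\qquad W_t=W_{t-1}(1+a_t),\qquad a_t=-\beta g_{t,m}-2\nu\beta^2|g_{t,m}|.$$

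Since $\nu\ge1$ and $|\beta|\le1/(4\nu)$, we have $|a_t|\le\frac32|\beta g_{t,m}|\le\frac38$. On this range, $|\ln(1+a)|\le\frac43|a|$ and $\ln(1+a)\ge a-a^2$. Therefore

$$|x_{t,m,\beta}|\le2|g_{t,m}|,\qquad\ln(1+a_t)\ge-\beta g_{t,m}-5\nu\beta^2|g_{t,m}|.\tag{2}$$

**Lemma A.1.** *Let $V=\nu U$. There is an event $\mathcal E_1$ of probability at least $1-4^{-\Lambda}$ on which (1) holds, and on which the following hold for every test $m$ and time $t$. Write $G=\sum_{i\le t}g_{i,m}$ and $A=\sum_{i\le t}|g_{i,m}|$.*

*(a) $|G|\le8V+9\sqrt{VA}$.*

*(b) If the test is nonnegative and $H=\sum_{i\le t}h_{i,m}(\mathbf c_i)$, then $A\le4\alpha H+100V$.*

*Proof.* Let $\mathcal E_1$ be the event that every coordinate of every prefix error of the counter is at most $\nu$ in absolute value. There are at most $4^\Lambda T$ such Gaussians, each with standard deviation at most $\sqrt\Lambda\,\sigma=\nu/(3\sqrt\Lambda)$. So $\mathcal E_1$ fails with probability at most $2\cdot4^\Lambda Te^{-9\Lambda/2}\le4^{-\Lambda}$.

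On $\mathcal E_1$, each account has $|\ln(\tilde W_{t-1}/W_{t-1})|\le\nu|\beta|\le1/4$. Hence $|\tilde W_{t-1}-W_{t-1}|\le2\nu|\beta|W_{t-1}$, and

$$W_t-W_{t-1}=-\beta g_{t,m}W_{t-1}-2\nu\beta^2|g_{t,m}|W_{t-1}\le-\beta g_{t,m}\tilde W_{t-1}.$$

Summed over accounts, the right side equals $-Z_t\tau_t$. As in [7, Lemma B.2], this is at most $S_t$: it equals $-\alpha\tau_t\le0$ if $\tau_t\ge S_t$, and $(1-\alpha)\tau_t\le S_t$ otherwise. The total initial wealth is at most $1$, so

$$0\le\sum_{m,\beta}W_{t,m,\beta}\le1-\sum_{i\le t}Z_i\tau_i\le1+\sum_{i\le T}S_i.\tag{3}$$

In particular $\sum_tZ_t\tau_t\le1$. Convexity gives $\mathsf{Reg}_T(\mathbf u)\le\sum_tZ_t\tau_t-\sum_ju_jG_j$, which proves (1).

By (3), every account has $\ln(W_t/W_0)\le U$. Using (2) with both signs of $\beta$,

$$|G|\le U/\beta+5\nu\beta A\qquad\text{for every positive }\beta\in\mathcal B.$$

Let $\beta^*=\sqrt{U/(5\nu A)}$, with $\beta^*=\infty$ if $A=0$. Since $A\le T$, we have $\beta^*\ge1/(\nu T)$, which exceeds the smallest positive element of $\mathcal B$. The largest $\beta\in\mathcal B$ with $\beta\le\beta^*$ gives $|G|\le2U/\beta$. Either $\beta=1/(4\nu)$ or $\beta>\beta^*/2$, and (a) follows.

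For (b), the identity $|Z_i|=2\alpha(1-\alpha)-(1-2\alpha)Z_i$ gives $A\le2\alpha H+|G|$. Apply (a) and $9\sqrt{VA}\le A/2+41V$. ∎

**Coverage.** Apply the lemma to $h_{t,j}(\mathbf c)=c_j$, for which $H=T_j$ at time $T$. Substituting (b) into (a) gives $|G_j|\le98V+18\sqrt{\alpha T_jV}$. Moreover $\nu U=60\Lambda^{5/2}U\sqrt s/\varepsilon$ and $4^{-\Lambda}\le\delta/T^2$.

**Privacy.** We use the notion of cost from Lemma B.1. Fix neighboring streams that differ in round $t^*$, and regard every noisy interval sum as an output. Condition on identical earlier outputs under both streams. Then the tests and rules agree, and so do all records except the one in round $t^*$.

The vector $\mathbf x_t$ depends only on the current tests, rule and record, so only $\mathbf x_{t^*}$ can differ. By (2), $\|\mathbf x_t\|_2^2\le8\Lambda s$, so the difference has squared norm at most $32\Lambda s$. It enters at most $\Lambda$ outputs. The total cost is at most

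$$\Lambda\cdot\frac{32\Lambda s}{2\sigma^2}=0.16\,\bar\varepsilon^2.\tag{4}$$

By Lemma B.1(d), any cost up to $\bar\varepsilon^2/2$ implies $(\varepsilon,\delta)$-privacy, since $\bar\varepsilon^2/2+\bar\varepsilon\sqrt{2\ln(1/\delta)}\le\varepsilon/8+\varepsilon/\sqrt2\le\varepsilon$. ∎

### A.2 Proof of Theorem 4.1 and Corollary 4.2

We have $L\le1+\log_2T\le\Lambda-1$. In each round at most $L(\Lambda+1)\le\Lambda^2$ tests are nonzero, so $s=\Lambda^2$ is valid. Also $M\le\Lambda^2T$, and $\Lambda^3\le4\cdot2^\Lambda$ gives $2\Lambda M\le4^\Lambda$. Algorithm 1 therefore applies.

**Privacy.** Regard all panels and all noisy interval sums as outputs, and condition on identical earlier outputs as before. The changed record enters in three places.

- The counter of Algorithm 1 costs at most $0.16\,\bar\varepsilon^2$, by (4).
- At most $\Lambda^2$ panel counters receive an input that changes by at most $2$ in norm. Together they cost at most $\Lambda^3\cdot4/(2\sigma^2)\le\bar\varepsilon^2/200$.
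- For each level $\ell$, the record changes $|G_j(I')|$ for one block $I'$, by at most $2$ for every $j$. For each $K$, this affects at most $b^2N_\ell=\bar\varepsilon^2E_{\ell+1}^2$ draws, and it changes their log-probabilities by at most $1/(KE_{\ell+1})$. These draws cost at most $\bar\varepsilon^2/(2K^2)$. The sum over $\ell$ and $K$ is at most $2L\bar\varepsilon^2/(3\Lambda^2)\le\bar\varepsilon^2/6$.

The total is less than $\bar\varepsilon^2/2$, which proves privacy.

**Good events.** Now fix the memberships. For a panel $(I,K)$, let $\mathbf w_t=\sum_{i\in I,\,i\le t}Z_i\boldsymbol\phi_{I,K}(\mathbf c_i)$. Let $\mathcal E_2$ be the event that, for all panels and all $t\in I$,

$$|\langle\tilde{\mathbf w}_{t-1,I,K}-\mathbf w_{t-1},\ \boldsymbol\phi_{I,K}(\mathbf c_t)\rangle|\le\nu.\tag{5}$$

Once the panel is drawn, $\boldsymbol\phi_{I,K}(\mathbf c_t)$ is a fixed vector of norm at most $1$, and the noise of its counter is fresh. The Gaussian bound used for $\mathcal E_1$ shows that $\mathcal E_2$ fails with probability at most $4^{-\Lambda}$.

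Let $\mathcal E_3$ be the event that the conclusion of Lemma B.2 holds for every panel, with the memberships of its block. Conditioning on the history before each panel is drawn, $\mathcal E_3$ fails with probability at most $\Lambda^2Te^{-4\Lambda}\le4^{-\Lambda}$.

These two events are the only uses of obliviousness. The rest of the argument is deterministic on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, which has probability at least $1-3\cdot4^{-\Lambda}\ge1-\delta/T^2$. Lemma A.1 already gives (1).

Put $Q=\bar\varepsilon V=30\Lambda^3U$ and $K^*=1250\sqrt\Lambda\,Q$. If $K^*>\max\mathcal K$, then $K^*>T$ and the coverage bound is trivial. Otherwise fix $K\in\mathcal K$ with $K^*\le K<2K^*$. This choice depends on the scores, which is harmless because the good events cover every $K$.

**Step 1: the panel is balanced.** Let $I$ be a block of level $\ell<L$, and let $A_I=\sum_{t\in I}|Z_t|$. Apply Lemma A.1(b) to the test $h_{t,I}$. Since $\alpha n_\ell\le2b^{2\ell}/\bar\varepsilon$,

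$$A_I\le4\alpha n_\ell+100V\le121\,Q\,b^\ell E_\ell.\tag{6}$$

Hence $VA_I\le121Q^2E_\ell^2$. Also $\nu\le V\le QE_\ell$. Lemma A.1(a) then gives, for every $t\in I$,

$$\Big|\sum_{i\in I,\,i\le t}Z_ih_{i,I,K}(\mathbf c_i)\Big|\le107\,QE_\ell.\tag{7}$$

We show by induction that $\|\mathbf w_t\|_2\le KE_\ell/2$ throughout $I$. The vector is zero before the block begins. Suppose the bound holds before round $t$. By (5) and $\nu\le KE_\ell/2$, the value $h_{i,I,K}(\mathbf c_i)$ is not clipped for any $i\le t$. Expanding the square and using (5) and (7),

$$\begin{aligned}\|\mathbf w_t\|_2^2&\le2\sum_{i\in I,\,i\le t}Z_i\langle\mathbf w_{i-1},\boldsymbol\phi_{I,K}(\mathbf c_i)\rangle+A_I\\&\le2KE_\ell\cdot107QE_\ell+(2\nu+1)A_I\\&\le(214KQ+363Q^2)E_\ell^2.\end{aligned}$$

Since $K\ge2500Q$, this is at most $K^2E_\ell^2/4$, which completes the induction.

**Step 2: the average group is balanced.** By Step 1 and Cauchy–Schwarz, the average of $|G_j(I)|$ over the panel is at most $KE_\ell/2$. Apply Lemma B.2 with $\mathbf z=(Z_t)_{t\in I}$. This vector depends on the panel, but the lemma is uniform in $\mathbf z$. By (6) and $\sqrt{N_\ell}=b^\ell$,

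$$\mathbb E_{j\sim\pi_{I,K}}|G_j(I)|\le\frac{KE_\ell}2+605\sqrt\Lambda\,QE_\ell\le KE_\ell.\tag{8}$$

**Step 3: every group is balanced.** We claim that for each $\ell\le L$, every initial segment $P$ of a block of level $\ell$ satisfies

$$\max_j|G_j(P)|\le4KE_{\ell+1}.\tag{9}$$

For $\ell=0$, this follows from $|G_j(P)|\le A_I$ and (6).

Assume (9) at a level $\ell<L$. Let $I_1,\dots,I_p$, with $p\le b^2$, be the blocks of level $\ell$ inside one block of level $\ell+1$. Set

$$f_i(j)=\frac{|G_j(I_i)|}{4KE_{\ell+1}},\qquad\Phi_i=\sum_{j=1}^k\exp\big(f_1(j)+\dots+f_i(j)\big),\qquad\Phi_0=k.$$

The induction hypothesis gives $0\le f_i\le1$, so $e^{f_i}\le1+2f_i$. By the definition of $\pi_{I_i,K}$ and (8),

$$\frac{\Phi_i}{\Phi_{i-1}}=\mathbb E_{j\sim\pi_{I_i,K}}e^{f_i(j)}\le1+\frac1{2b}.$$

Thus $\sum_if_i(j)\le\ln\Phi_p\le\ln k+b/2$ for every $j$. An initial segment $P$ of the larger block consists of some of the $I_i$, followed by an initial segment of at most one more. Therefore

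$$|G_j(P)|\le4KE_{\ell+1}(\ln k+b/2+1)\le4KE_{\ell+1}\,b=4KE_{\ell+2},$$

where we used $\ln k+1\le\Lambda=b/2$. This proves (9).

**Step 4: arbitrary windows.** Given an interval $I$, let $\ell$ be the least level with $n_\ell\ge|I|$. Then $I$ meets at most two blocks of level $\ell$, so $G_j(I)$ is a signed sum of at most three terms bounded by (9). Hence $|G_j(I)|\le12KE_{\ell+1}$.

If $\ell=0$, then $E_1=b/\bar\varepsilon$. If $\ell\ge1$, then $n_{\ell-1}<|I|$ gives $E_{\ell+1}\le b^2\sqrt{\alpha|I|/\bar\varepsilon}$. Substituting $K=O(\Lambda^{7/2}U)$, $b=2\Lambda$ and $1/\bar\varepsilon=2\sqrt\Lambda/\varepsilon$ proves the theorem. ∎

**Proof of Corollary 4.2.** The argument used the loss only through convexity, $|Z_t|\le1$, the bound $-Z_t\tau_t\le S_t$, and (6). For a general loss, convexity and nonnegativity give $-Z_t\tau_t\le l_t(0)-l_t(\tau_t)\le l_t(0)$. With $\alpha=1/2$, (6) follows from $A_I\le n_\ell$. ∎

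### A.3 Proof of Theorem 5.1

For $\mathbf v\in[-1,1]^p$ with $p<k$, define the membership vector

$$\mathbf c(\mathbf v)=\big(1,\ \tfrac12+\tfrac14v_1,\ \dots,\ \tfrac12+\tfrac14v_p,\ 1,\dots,1\big).$$

If $\mathbf c_t=\mathbf c(\mathbf v_t)$ in every round, then

$$\sum_tZ_tv_{t,i}=4G_{i+1}-2G_1\qquad(i\le p).\tag{10}$$

**Two score laws.** For $i\in\{0,1\}$, let $P_i$ put mass $1-2\alpha$ at zero and have tail $F_i(x)=P_i(S>x)=2\alpha(1-x^{1+i})$ on $[0,1]$. For a radius $\tau$, let $x$ be its projection onto $[0,1]$, and put $\psi(\tau)=x(1-x)$. For all real $\tau$,

$$F_1(\tau)-F_0(\tau)=2\alpha\,\psi(\tau).\tag{11}$$

The expected pinball loss under $P_i$ has derivative $\alpha-F_i$. Its value at $x$ minus its value at $1/2$ is therefore $\alpha(\frac14-\psi)$ for $i=0$, and

$$\alpha\big(\tfrac23x^3-x+\tfrac5{12}\big)=\alpha\big(\tfrac1{12}-\psi\big)+\tfrac\alpha3(1-x)^2(1+2x)$$

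for $i=1$. Projection does not increase the loss, and the regret of the projected radii is at most $T$. So whenever each score is drawn independently from $P_0$ or $P_1$,

$$\mathbb E\min\{\mathsf{Reg}_T(\mathbf u_0),T\}\ge\frac{\alpha T}{12}-\alpha\sum_t\mathbb E\,\psi(\tau_t).\tag{12}$$

**The stream.** Divide $[T]$ into blocks of length $n=1+\lfloor1/(1000\alpha\varepsilon)\rfloor$, the last possibly shorter. There are $R\le1+1000\alpha\varepsilon T$ blocks. We define a unit vector $\mathbf v_I\in\mathbb R^2$ and a number $\mu_I$ for each block in turn.

Choose $\mathbf v_I$ orthogonal to the sum of $\mu_{I'}\mathbf v_{I'}$ over earlier blocks $I'$, and use memberships $\mathbf c(\mathbf v_I)$ throughout $I$. Let $\mathbb E_i$ denote expectation when the earlier blocks are as already defined and the scores in $I$ are i.i.d. from $P_i$. Put

$$\mu^{(i)}=\mathbb E_i\sum_{t\in I}Z_t=\sum_{t\in I}\big(\alpha-\mathbb E_iF_i(\tau_t)\big).$$

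Use the law with the larger $|\mu^{(i)}|$, and set $\mu_I=\mu^{(i)}$ for that law. All these choices depend on expectations only, so the memberships are fixed in advance.

**The algorithm cannot react within a block.** Fix $t\in I$ and a function $f$ with values in $[0,1]$. Change the law of one earlier score in $I$ from $P_0$ to $P_1$, and let $p_0,p_1$ be the two values of $\mathbb Ef(\tau_t)$.

Write $p_i=(1-2\alpha)a+2\alpha q_i$, where $a$ is the expectation given that this score is zero and $q_i$ is the expectation given that it is positive. Privacy gives $q_1\le e^\varepsilon\min\{a,q_0\}+\delta$. Since $\min\{a,q_0\}\le p_0$ and $e^\varepsilon-1\le2\varepsilon$, we get $q_1-q_0\le2\varepsilon p_0+\delta$. Using $\delta\le2\alpha\varepsilon$,

$$p_1+\alpha\le(1+4\alpha\varepsilon)(p_0+\alpha).$$

The same holds with the laws exchanged. Change the at most $n-1$ earlier scores one at a time. Since $(1+4\alpha\varepsilon)^{n-1}\le1+\frac1{200}$,

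$$|\mathbb E_0f(\tau_t)-\mathbb E_1f(\tau_t)|\le\tfrac1{200}\Big(\min_i\mathbb E_if(\tau_t)+\alpha\Big).\tag{13}$$

**Summing over blocks.** Let $i$ be the law chosen for $I$, and let $i'=1-i$. By (11), the triangle inequality, and (13) with $f=F_{i'}$,

$$\begin{aligned}2\alpha\sum_{t\in I}\mathbb E_i\psi(\tau_t)&=\Big|\sum_{t\in I}\mathbb E_i[F_i(\tau_t)-F_{i'}(\tau_t)]\Big|\\&\le|\mu^{(i)}-\mu^{(i')}|+\frac{2\alpha|I|-\mu^{(i')}}{200}\ \le\ 3|\mu_I|+\frac{\alpha|I|}{100}.\end{aligned}$$

If the first alternative of the theorem fails, then (12) gives $\sum_t\mathbb E\psi(\tau_t)\ge T/24$. Summing the last display over blocks yields $\sum_I|\mu_I|\ge\alpha T/50$. By orthogonality and Cauchy–Schwarz,

$$\Big\|\mathbb E\sum_tZ_t\mathbf v_t\Big\|_2^2=\sum_I\mu_I^2\ge\frac{(\alpha T/50)^2}{1+1000\alpha\varepsilon T}.$$

By (10), the left side is at most $72\max_j|\mathbb EG_j|^2$. This gives the second alternative. ∎

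### A.4 Proof of Theorem 5.2

Let $d=\lfloor(k-1)/2\rfloor\ge k/4$. We use memberships $\mathbf c(\mathbf v_t)$ with $\mathbf v_t\in[-1,1]^{2d}$, and write $\mathbf w$ for the running sum of $Z_t\mathbf v_t$. Divide $[T]$ into blocks of length $n=1+\lfloor\alpha\sqrt d/(20\varepsilon)\rfloor$, the last possibly shorter. There are $R\le1+20\varepsilon T/(\alpha\sqrt d)$ blocks.

**The stream.** Split the $2d$ coordinates into $d$ pairs. At the start of a block, choose a unit vector $\mathbf p_i$ supported on the $i$th pair and orthogonal to the current $\mathbf w$. Within the block we use only vectors $\mathbf v=\sum_ia_i\mathbf p_i$ with $\mathbf a\in\{-1,0,1\}^d$.

Number the rounds of the block $1,2,\dots$. Since every score equals $1$, the published rule determines the value $Z_t(\mathbf a)$ that each choice of $\mathbf a$ would produce. Let

$$\mathcal M_t=\{Z_t(\mathbf a)\,\mathbf a:\mathbf a\in\{-1,0,1\}^d\}\subseteq[-1,1]^d.$$

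For each block, draw fresh independent standard Gaussian vectors $\boldsymbol\mu,\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_n\in\mathbb R^d$, and set $\mathbf y_t=\boldsymbol\mu+\boldsymbol\zeta_t$. Breaking ties in a fixed order, define

$$\mathbf m_t=\arg\max_{\mathbf m\in\mathcal M_t}\langle\mathbf m,\mathbf y_t\rangle,\qquad\mathbf m_t'=\arg\max_{\mathbf m\in\mathcal M_t}\langle\mathbf m,\boldsymbol\zeta_t\rangle.$$

The stream plays an $\mathbf a$ that produces $\mathbf m_t$. The vector $\mathbf m'_t$ is used only in the analysis.

**A good move is available.** We have $\mathbf 0\in\mathcal M_t$ and $|Z_t(\mathbf a)|\ge\alpha$. So for every $\boldsymbol\zeta$,

$$\max_{\mathbf m\in\mathcal M_t}\langle\mathbf m,\boldsymbol\zeta\rangle+\max_{\mathbf m\in\mathcal M_t}\langle\mathbf m,-\boldsymbol\zeta\rangle\ge\max_{\mathbf m\in\mathcal M_t}|\langle\mathbf m,\boldsymbol\zeta\rangle|\ge\alpha\|\boldsymbol\zeta\|_1.$$

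Since $\boldsymbol\zeta_t$ is symmetric and independent of $\mathcal M_t$,

$$\mathbb E\langle\mathbf m'_t,\boldsymbol\zeta_t\rangle\ge\alpha d/\sqrt{2\pi}\ge0.39\,\alpha d.\tag{14}$$

**The rule reveals little about earlier rounds.** Fix $i<t$, and condition on all of the stream's Gaussians except $\boldsymbol\zeta_i$. Up to the end of the block, changing $\boldsymbol\zeta_i$ changes only the map of round $i$. Later maps cannot affect the rules published so far. Hence $\mathbf m_t$ and $\mathbf m'_t$, which are functions of those rules, are $(\varepsilon,\delta)$-private in $\boldsymbol\zeta_i$. Lemma B.3 gives

$$|\mathbb E\langle\mathbf m_t,\boldsymbol\zeta_i\rangle|,\ |\mathbb E\langle\mathbf m'_t,\boldsymbol\zeta_i\rangle|\le\kappa:=\varepsilon\sqrt d+2\delta d.\tag{15}$$

By the choice of $n$ and the bound on $\delta$, we have $(t-1)\kappa\le0.05\,\alpha d+0.04\,\alpha d=0.09\,\alpha d$.

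**Every move follows $\boldsymbol\mu$.** The Gaussian vector $\boldsymbol\mu-\sum_{i\le t}\boldsymbol\zeta_i$ is uncorrelated with $\mathbf y_1,\dots,\mathbf y_t$. It is also independent of the earlier blocks and of the algorithm's coins, so it is independent of $\mathbf m_t$. Likewise, $\boldsymbol\mu-\sum_{i<t}\boldsymbol\zeta_i$ is uncorrelated with $\mathbf y_1,\dots,\mathbf y_{t-1},\boldsymbol\zeta_t$, so it is independent of $\mathbf m'_t$. With (15), these facts give

$$\mathbb E\langle\mathbf m_t,\boldsymbol\mu\rangle\ge\mathbb E\langle\mathbf m_t,\boldsymbol\zeta_t\rangle-0.09\,\alpha d,\qquad\mathbb E\langle\mathbf m'_t,\boldsymbol\mu\rangle\ge-0.09\,\alpha d.$$

Using the optimality of $\mathbf m_t$ and then (14),

$$2\,\mathbb E\langle\mathbf m_t,\boldsymbol\mu\rangle\ge\mathbb E\langle\mathbf m_t,\mathbf y_t\rangle-0.09\,\alpha d\ge\mathbb E\langle\mathbf m'_t,\mathbf y_t\rangle-0.09\,\alpha d\ge0.2\,\alpha d.$$

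**Summing over blocks.** For a block $I$, let $\boldsymbol\Delta_I=\sum_{t\in I}\mathbf m_t$. Then $\mathbb E\langle\boldsymbol\Delta_I,\boldsymbol\mu\rangle\ge\alpha d|I|/10$. Since $\mathbb E\|\boldsymbol\mu\|_2^2=d$, Cauchy–Schwarz gives $\mathbb E\|\boldsymbol\Delta_I\|_2^2\ge\alpha^2d|I|^2/100$.

The block adds $\sum_i\Delta_{I,i}\mathbf p_i$ to $\mathbf w$. This vector has norm $\|\boldsymbol\Delta_I\|_2$ and is orthogonal to the previous value of $\mathbf w$. After round $T$, therefore,

$$\mathbb E\|\mathbf w\|_2^2\ge\frac{\alpha^2d}{100}\sum_I|I|^2\ge\frac{\alpha^2dT^2}{100R}.$$

By (10), $\|\mathbf w\|_2^2\le72d\max_jG_j^2$. The bounds on $R$ and $d$ finish the proof. ∎

## B Useful Lemmas and Inequalities

Say that a pair of distributions has *cost* at most $\rho$ if, for every $\gamma>1$, both Rényi divergences of order $\gamma$ between them are at most $\gamma\rho$.

**Lemma B.1** (Bun and Steinke [9]).

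*(a) Two Gaussians with covariance $\sigma^2\mathrm{Id}$ and means at distance $\Delta$ have cost at most $\Delta^2/(2\sigma^2)$.*

*(b) Two distributions whose log-likelihood ratio lies in $[-a,a]$ have cost at most $a^2/2$.*

*(c) If the $i$th outputs of two processes have cost at most $\rho_i$ given any common history, then the full output sequences have cost at most $\sum_i\rho_i$. Post-processing does not increase cost.*

*(d) If $P,P'$ have cost at most $\rho$, then $P(\mathcal A)\le e^{\rho+2\sqrt{\rho\ln(1/\delta)}}P'(\mathcal A)+\delta$ for every event $\mathcal A$.*

### B.1 A random panel represents its distribution

**Lemma B.2.** *Fix $\mathbf c_1,\dots,\mathbf c_n\in[0,1]^k$ with $n\le T$, and a distribution $\pi$ on $[k]$. Draw $j_1,\dots,j_N$ independently from $\pi$. With probability at least $1-e^{-4\Lambda}$, every $\mathbf z\in\mathbb R^n$ satisfies*

$$\mathbb E_{j\sim\pi}\Big|\sum_tz_tc_{t,j}\Big|\le\frac1N\sum_{i=1}^N\Big|\sum_tz_tc_{t,j_i}\Big|+5\|\mathbf z\|_1\sqrt{\frac\Lambda N}.$$

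*Proof.* By homogeneity, take $\|\mathbf z\|_1\le1$. Let $\Gamma$ be the supremum over such $\mathbf z$ of the expectation minus the sample average. Let $\xi_1,\dots,\xi_N$ be independent random signs. Symmetrization, contraction and Massart's lemma [24, Chapter 26] give

$$\mathbb E\,\Gamma\le2\,\mathbb E\sup_{\|\mathbf z\|_1\le1}\frac1N\sum_i\xi_i\sum_tz_tc_{t,j_i}=2\,\mathbb E\max_t\Big|\frac1N\sum_i\xi_ic_{t,j_i}\Big|\le2\sqrt{\frac{2\ln(2n)}N}.$$

Changing one draw changes $\Gamma$ by at most $1/N$. By McDiarmid's inequality, $\Gamma\le\mathbb E\,\Gamma+\sqrt{2\Lambda/N}$ with probability at least $1-e^{-4\Lambda}$. Finally, $\ln(2n)\le\Lambda$ and $3\sqrt2\le5$. ∎

### B.2 A private output has little correlation with one input

The following is a standard step in fingerprinting arguments [15].

**Lemma B.3.** *Let $\boldsymbol\zeta\sim\mathcal N(0,\mathrm{Id}_d)$, and let $\mathbf m\in[-1,1]^d$ be a randomized function of $\boldsymbol\zeta$. Suppose the laws of $\mathbf m$ at any two values of $\boldsymbol\zeta$ satisfy the $(\varepsilon,\delta)$-privacy inequality, with $\varepsilon\le1$. Then $|\mathbb E\langle\mathbf m,\boldsymbol\zeta\rangle|\le\varepsilon\sqrt d+2\delta d$.*

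*Proof.* Let $\bar{\mathbf m}$ be the output on an independent copy of $\boldsymbol\zeta$. The positive and negative parts of $\langle\bar{\mathbf m},\boldsymbol\zeta\rangle$ have the same mean $a\le\sqrt{d/(2\pi)}$.

For fixed $\boldsymbol\zeta$, the functions $\langle\cdot,\boldsymbol\zeta\rangle_\pm$ take values in $[0,\|\boldsymbol\zeta\|_1]$. Apply the privacy inequality to them and average, using $\mathbb E\|\boldsymbol\zeta\|_1\le d$. Both $\mathbb E\langle\mathbf m,\boldsymbol\zeta\rangle_+$ and $\mathbb E\langle\mathbf m,\boldsymbol\zeta\rangle_-$ then lie in $[e^{-\varepsilon}a-\delta d,\ e^\varepsilon a+\delta d]$. They differ by at most $2a\sinh\varepsilon+2\delta d\le\varepsilon\sqrt d+2\delta d$. ∎
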